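# Natural significance levels of most powerful rank tests against Lehmann alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the natural significance levels of the most powerful two-sample rank test against the Lehmann alternative $G=F^k$, for fixed $k\ne1$ and large samples of comparable sizes $m$ and $n$. The count grows exponentially in $N=m+n$ if and only if $k$ is irrational. For $k=b/a$ in lowest terms, its logarithm is asymptotic to $(1.2577\ldots)(am+bn)/\log N$. For the Savage test, the logarithm is asymptotic to $2N\log\log N/\log N$. For transcendental $k$, the ratio of the number of levels to the number of rank orders tends to zero, but no faster than a fixed power of $1/N$.

## 1. Introduction

Consider two independent samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ with continuous distribution functions $F$ and $G$, and put $N=m+n$. A standard benchmark for a rank test of $F=G$ is the **most powerful rank (MPR) test** against the alternative
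$$G=F^k\qquad(k>0,\ k\ne1)$$
of Lehmann (1953).

Narayana (1979) refined the Smirnov test in order to increase its power against these alternatives, and used dominance tests to approximate MPR tests. Di Bucchianico and Loeb (1995) counted the natural significance levels of the Smirnov test and of its saturated dominance refinements. Both counts are at most $(m+1)(n+1)/2$, and both depend on $\gcd(m,n)$.

We ask how many natural levels the MPR test itself has. For large samples of comparable sizes, the answer is governed by the arithmetic of $k$: there are exponentially many levels exactly when $k$ is irrational. We find the logarithm of the count asymptotically for rational $k$, for transcendental $k$, and for the locally most powerful test of Savage (1956). For algebraic irrational $k$, we obtain a lower bound on the exponential rate.

We know of no earlier estimates for these counts. The closest results concern the divisors of a factorial (Erdős, Graham, Ivić and Pomerance (1996)) and the distinct subsums of the harmonic series (Bleicher and Erdős (1975); Bettin, Grenié, Molteni and Sanna (2025)). The former supplies our upper bound for rational $k$. From the latter we take the idea of separating sums by the large primes in their denominators. Our treatment of algebraic $k$ adapts the Chebyshev-type argument of Cassels (1961).

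## 2. Most powerful rank tests

We first express the problem in terms of lattice paths.

Read the pooled sample in increasing order, and let $x_i$ and $y_i$ count the $X$'s and $Y$'s among the first $i$ observations. The points $(x_i,y_i)$ form the **Gnedenko path** $\omega$ from $(0,0)$ to $(m,n)$, in which an $X$ is a step east and a $Y$ is a step north. We call $i$ the **time** and $y_i/i$ the **proportion** at time $i$. If $F=G$, the path is uniformly distributed over its $\binom Nn$ possibilities. If $G=F^k$, then by Savage (1956),
$$\mathbf P(\omega)=\frac{m!\,n!\,k^n}{\Pi_k(\omega)},\qquad \Pi_k(\omega)=\prod_{i=1}^N(x_i+ky_i)=N!\prod_{i=1}^N\Bigl(1+(k-1)\frac{y_i}{i}\Bigr).\tag{1}$$

By the Neyman–Pearson lemma, the MPR test rejects when $\Pi_k$ is small. Its **natural levels** are the positive null probabilities of the regions $\{\Pi_k\le r\}$. Any other positive level requires randomization or an arbitrary choice among equally likely paths. The number $L_k$ of natural levels is thus the number of distinct values of $\Pi_k$.

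The derivative of $\log\mathbf P(\omega)$ at $k=1$ is $n-S(\omega)$, where
$$S(\omega)=\sum_{i=1}^N y_i/i .$$
The **Savage test** is based on $S$. Up to reversing the order of the data, it is the logrank test without censoring. Its number $L_S$ of natural levels is the number of distinct values of $S$.

Call two paths **twins** if their proportions form the same multiset, and let $L_*$ be the number of twin classes. By (1), two paths are twins exactly when $\Pi_k$ is the same polynomial in $k$ for both. Hence
$$L_k\le L_*,\quad\text{with equality for transcendental }k.\tag{2}$$

Two examples show how levels are lost.

- **($m=5$, $n=2$, $k=2$)** The paths $YXXXXXY$ and $XYYXXXX$ give $2\cdot3\cdot4\cdot5\cdot6\cdot7\cdot9=1\cdot3\cdot5\cdot6\cdot7\cdot8\cdot9$. They are not twins, so this tie depends on the value of $k$.
- **($m=4$, $n=9$, any $k$)** The paths $YXYXYYXYYYYYX$ and $YXYYXXYYYYYXY$ have different vertices only at times 4, 6 and 12. They are twins, since
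$$(2+2k)(2+4k)(3+9k)=(1+3k)(3+3k)(4+8k).$$

## 3. Main Results

Lemmas 1–3 provide large primes with which to tell paths apart. Lemmas 4–6 count twin classes. The theorem is then assembled from them.

Throughout, $\kappa\in(0,\frac12]$ and $k$ are fixed, $N$ is large, and
$$\kappa\le\lambda:=n/N\le1-\kappa.$$
The letters $c$ and $C$ denote positive constants that may change from line to line. By **coin tossing** we mean independent steps, each north with probability $\lambda$. We freely use the prime number theorem, Mertens' estimates, and the fact that $j$ has $j^{o(1)}$ divisors. We also use the local limit theorem: in $t$ tosses, each number of north steps has probability at most $C/\sqrt t$, and for large $t$ each number $\lambda t+O(\sqrt t)$ has probability at least $c/\sqrt t$.

Let $Z(T)$ be the set of positive integers up to $T$ that have a prime factor exceeding $T/\log T$. An element is **$W$-isolated** if it is at distance more than $W$ from $0$, from $T$, and from every other element.

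**Lemma 1.** *If $1\le W\le\log T$, then all but $O\bigl(WT(\log\log T)^5/\log^2T\bigr)$ elements of $Z(T)$ are $W$-isolated.*

*Proof:* We use the following sieve bound (Halberstam and Richert (1974, Chapter 2)). If $E=|a_1a_2(a_1b_2-a_2b_1)|\neq0$, then $a_1u+b_1$ and $a_2u+b_2$ are both prime for at most $C(E/\varphi(E))^2\,U/\log^2U$ integers $u$ in an interval of length $U\ge2$.

Fix $j,j'<\log T$ and $0<|h|\le W$, and put $e=\gcd(j,j')$. The solutions of $jp-j'p'=h$, if any, are $p=p_0+uj'/e$ and $p'=p_0'+uj/e$. The condition $0<jp\le T$ confines $u$ to an interval of length $T/\operatorname{lcm}(j,j')$. Here $0<E\le\log^3T$, so $E/\varphi(E)=O(\log\log T)$.

Now sum over $h$, $j$ and $j'$, using $\sum 1/\operatorname{lcm}(j,j')=O((\log\log T)^3)$. Only $O(W)$ further elements are close to $0$ or $T$. $\Box$

**Lemma 2.** *Let $a\ne b$ be relatively prime positive integers, and let $T=am+bn$. Let $Z$ be a set of integers in $(0,T)$, at distance more than $10ab$ from each other and from $0$ and $T$, with $5ab|Z|\le\min(m,n)$. Then for every $A\subseteq Z$ there is a path whose values $ax_i+by_i$ meet $Z$ exactly in $A$.*

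*Proof:* We must cross $[0,T]$ with $m$ steps of length $a$ and $n$ steps of length $b$. Put $m'=\lfloor m/b\rfloor$ and $n'=\lfloor n/a\rfloor$. Cut $[0,T]$ into $m'+n'$ cells of length $ab$ and a final piece shorter than $2ab$. The window of $z\in Z$ consists of its cell and two cells on either side. These windows are disjoint.

Every distance of at least $ab$ can be covered by steps of lengths $a$ and $b$. If $z\in A$, cross its window by way of $z$. Otherwise, go to $z-1$, jump over $z$ with a step of length $\max(a,b)$, and continue to the end of the window.

By coprimality, each window uses $be$ steps of length $a$ and $a(5-e)$ steps of length $b$, for some $0\le e\le5$. Cross each remaining cell with steps of a single length. Since $5|Z|\le\min(m',n')$, we can bring the totals to exactly $bm'$ and $an'$ steps. The unused steps cover the final piece. $\Box$

For the next lemma, let $k$ be algebraic of degree $D\ge2$. Choose a positive integer $a$ such that $ak$ is an algebraic integer, and put $\alpha(x,y)=a(x+ky)$. Let $M=\lfloor N/\log N\rfloor$ and $Q=N\log N$. A prime ideal of $\mathbb Q(k)$ is **large** if it lies over a rational prime exceeding $Q$. We write $\mathrm N$ for the absolute norm.

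**Lemma 3.** *Let $z$ be uniformly distributed on $\{1,\dots,M\}^2$. The following hold uniformly over lattice points $v\in[0,N]^2$.*

**1.** *Each large prime ideal divides $\alpha(z+v)$ with probability $O(1/Q)$.*

**2.** *The probability that $\alpha(z+v)$ has no large prime factor is at most $1/D+o(1)$.*

*Proof:* For a nonzero ideal $\mathfrak a$, the points $w\in\mathbb Z^2$ with $\alpha(w)\in\mathfrak a$ form a lattice. Let $I(\mathfrak a)$ be its index. Its nonzero vectors satisfy $\mathrm N\mathfrak a\le\mathrm N\alpha(w)\le C|w|^D$.

A planar lattice of index $I$ and minimal length $\ell$ has $I\ge c\ell^2$, and it has $M^2/I+O(M/\ell+1)$ points in a square of side $M$. Therefore $I(\mathfrak a)\ge c(\mathrm N\mathfrak a)^{2/D}$ and
$$\mathbf P\bigl(\alpha(z+v)\in\mathfrak a\bigr)=\frac1{I(\mathfrak a)}+O\Bigl(\frac1{M(\mathrm N\mathfrak a)^{1/D}}+\frac1{M^2}\Bigr).\tag{3}$$

**1.** If a large $\mathfrak p$ lies over $p$, its lattice contains $p\mathbb Z^2$ but not $(1,0)$. Thus $I(\mathfrak p)\ge p>Q$, and (3) applies.

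**2.** Let $\beta$ be the sum of $\log\mathrm N\mathfrak p$ over all prime powers $\mathfrak p^e$ that divide $\alpha(z+v)$ with $\mathfrak p$ not large. Only exponents $e=O(\log N)$ occur. The error terms in (3) therefore contribute $O\bigl((Q^{1-1/D}/M+Q/M^2)\log^2N\bigr)=o(1)$ to $\mathbf E\beta$.

Consider the main terms. The finitely many $\mathfrak p$ dividing $a$ or the discriminant of $ak$ contribute $O(1)$, by the lower bound on $I$. Every other $\mathfrak p$ is unramified, and $ak$ generates its residue field. Hence $I(\mathfrak p^e)=p^e$ if $\mathrm N\mathfrak p=p$, and $I(\mathfrak p^e)=p^{2e}$ otherwise. Landau's estimate $\sum_{\mathrm N\mathfrak p\le Q}(\log\mathrm N\mathfrak p)/\mathrm N\mathfrak p=\log Q+O(1)$ now gives $\mathbf E\beta=(1+o(1))\log N$.

Write $z+v=(x,y)$ and condition on $y$. With probability $1-O(1/\log N)$, every conjugate of $x+ky$ has modulus at least $M/\log N$. If this holds and there is no large prime factor, then $\beta\ge(D-o(1))\log N$. Markov's inequality completes the proof. $\Box$

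In the next three lemmas, $k$ plays no role. The first generalizes our second example.

**Lemma 4.** $L_*\le C(\log N)^{-c}\binom Nn$.

*Proof:* For $g\ge2$, let $A_g$ be the event that, for some integer $s$,
$$\begin{aligned}(y_{2g-1},y_{2g},y_{2g+1})&=(2s,\,2s,\,2s+1),\\ (y_{3g-1},y_{3g},y_{3g+1})&=(3s,\,3s+1,\,3s+1),\\ (y_{6g-1},y_{6g},y_{6g+1})&=(6s+2,\,6s+3,\,6s+3).\end{aligned}$$
On $A_g$ we may raise $y_{2g}$ by one and lower $y_{3g}$ and $y_{6g}$ by one. This permutes the proportions $s/g$, $(3s+1)/(3g)$ and $(2s+1)/(2g)$, so it produces a twin.

We work first with coin tossing. Let $I_j=[10^j,1.1\cdot10^j]$. For $r\ge2$, round $r$ consists of the integers $g\in I_j$ with $5^r\le j\le2\cdot5^r$. Condition on the path up to time $7\cdot10^{2\cdot5^{r-1}}$. This determines all earlier rounds, and the time is at most $\sqrt g$ for every $g$ in round $r$.

Each $s$ with $|s-\lambda g|\le\sqrt g$ contributes at least $cg^{-3/2}$ to $\mathbf P(A_g)$. Given the path up to time $2g$, the event prescribes $y_{3g}$ and $y_{6g}$. Thus $c/g\le\mathbf P(A_g)\le C/g$. For $g<g'$, conditioning on the path up to time $2g'$ gives in the same way
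$$\mathbf P(A_g\cap A_{g'})\le\begin{cases}C/(g(g'-g))&\text{if $g$ and $g'$ lie in the same $I_j$,}\\ C/(gg')&\text{otherwise.}\end{cases}$$
The number of events that occur in round $r$ therefore has mean at least $c5^r$ and second moment at most $C25^r$. By the Cauchy–Schwarz inequality, some event of the round occurs with conditional probability at least $c$.

At least $c\log\log N$ rounds end before time $N/2$. If $R$ counts those in which an event occurs, then $\mathbf E\,2^{-R}\le(\log N)^{-c}$. The same bound holds up to a constant factor for a uniform path, since its first $\lfloor N/2\rfloor$ steps have bounded density with respect to coin tossing.

Modifications in different rounds do not interfere, so the class of a path has at least $2^R$ members. Finally, $L_*$ is the sum over all paths of the reciprocal of the class size. $\Box$

For a lower bound on $L_*$, we make the proportions drift, so that they cannot recur at times as far apart as $2g$ and $6g$. Put
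$$f(i)=\lambda i+20\bigl(\sqrt i-i/\sqrt N\bigr),\qquad u_i=\min(i,N-i).$$
The **tube** consists of the integer pairs $(i,y)$ with $|y-f(i)|\le\sqrt i$. In the tube, $y/i-\lambda+20/\sqrt N$ lies between $19/\sqrt i$ and $21/\sqrt i$. Hence, if $(i,y)$ and $(j,y')$ lie in the tube with $i\ne j$ and $y/i=y'/j$, then
$$\tfrac45<j/i<\tfrac54,\ \text{ and the denominator of $j/i$ is at least 5 and divides }\gcd(i,y).\tag{4}$$
Here and below, denominators are taken in lowest terms.

**Lemma 5.** *There is a probability measure $\mu$ on the paths with the following properties. Let $0<\varepsilon<1$, let $\tau$ be a sufficiently large constant, and let $N$ be large. The constants $C$ do not depend on $\tau$.*

**1.** *Every path has $\mu(\omega)\le N^C/\binom Nn$. Paths in the support of $\mu$ stay in the tube from time $\tau$ on.*

**2.** *Let $l\le4$ and $\tau\le i_1<\dots<i_l<N$, with $i_l\le10i_1$. Then $y_{i_1},\dots,y_{i_l}$ take any prescribed values with probability at most $Cu_{i_l}^{-1/2}\,\Gamma$, where $\Gamma=\prod_{s<l}(i_{s+1}-i_s)^{-1/2}$.*

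**3.** *With probability at least $3/4$, the path is* **regular***. This means that for $\tau\le i<N$ we have $|y_i-\lambda i|\le i^\varepsilon\sqrt{u_i}$ and, if $i+i^\varepsilon\le N$, some $j\in[i,i+i^\varepsilon]$ has $\gcd(j,y_j)=1$.*

*Proof:* Let $t_s=\lceil2^{s-r}N\rceil$ for $0\le s\le r$. Choose $r$ so that $t_0$ lies between a large constant and twice that constant, and take $\tau\ge2t_0$. Begin with a fixed path up to time $t_0$, ending at $y_{t_0}=\lfloor f(t_0)\rfloor$.

In each stage $[t_{s-1},t_s]$, use coin tossing conditioned to stay in the tube and to end within $\frac12\sqrt{t_s}$ of $f(t_s)$. In the last stage, require the end point to be $f(N)=n$.

After Brownian scaling of a stage, the functions $f(i)-\lambda i$ are uniformly bounded and uniformly Lipschitz. Scaled coin tossing converges to Brownian motion. Given its end point, and centered accordingly, it converges to the Brownian bridge (Billingsley (1968, Sections 10 and 24)). By compactness, each conditioning event has probability at least $c$, except the last, which has probability at least $c/\sqrt N$.

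**1.** Since $r=O(\log N)$, we have $\mu(\omega)\le N^C\lambda^n(1-\lambda)^m\le N^C/\binom Nn$.

**2.** Condition on the path up to the last $t_s\le i_1/2$. Only a bounded number of further stages are involved. If the last stage is not among them, the local limit theorem gives the bound $Ci_1^{-1/2}\Gamma$. If it is, we get $C\sqrt N\,i_1^{-1/2}(N-i_l)^{-1/2}\Gamma$, and $i_1\ge cN$.

**3.** Before the last stage, the bound on $|y_i-\lambda i|$ follows from the definition of the tube. In the last stage, $\mu$ is at most $C$ times the law of a random arrangement of the remaining steps. Under that law, $n-y_i$ is hypergeometric with mean $\lambda(N-i)+O(\sqrt{N-i})$. By Hoeffding (1963), it deviates from its mean by $\xi\sqrt{N-i}$ or more with probability at most $2e^{-2\xi^2}$. Hence the first condition fails with probability $o(1)$.

Next, put $h=\lfloor i^{\varepsilon/2}\rfloor$ and consider $j=i+h,\,i+2h,\dots,i+h^2$. Under coin tossing, given the path up to time $j-h$, there is an interval of length $\sqrt h$ in which $y_j$ takes each integer value with probability at least $c/\sqrt h$. By inclusion–exclusion, at least $\sqrt h\,\varphi(j)/j-j^{o(1)}\ge c\sqrt h/\log i$ of these values are prime to $j$. Under $\mu$, the second condition thus fails at $i$ with probability at most $C\sqrt i\,e^{-ch/\log i}$. The sum over $i\ge\tau$ is small when $\tau$ is large. $\Box$

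**Lemma 6.** $L_*\ge N^{-C}\binom Nn$.

*Proof:* Call a path in the support of $\mu$ **solitary** if no other path in the support is its twin and agrees with it up to time $\tau$. A twin class contains at most $2^\tau$ solitary paths. By part 1 of Lemma 5, it suffices to show that a path is solitary with probability at least $1/2$, for small $\varepsilon$ and large $\tau$.

*Step 1: twins give cycles.* Suppose that $\omega$ is regular and not solitary. Let $\omega'$ be a twin that shows this, and put $\Delta=\{i:y_i\ne y_i'\}$. For each $i\in\Delta$, draw an edge from $y_i/i$ to $y_i'/i$. Every fraction has equal indegree and outdegree, so every edge lies on a simple cycle.

By (4), $\gcd(i,y_i)>1$ for all $i\in\Delta$. Regularity therefore bounds the runs of consecutive times in $\Delta$. Since $y_i-y_i'$ changes by at most one at each step, it follows that $|y_i-y_i'|\le2i^\varepsilon$.

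Define a **link** to be a triple $(i,y,y')$ with $\tau<i<N$, such that $(i,y)$ and $(i,y')$ lie in the tube,
$$0<|y-y'|\le2i^\varepsilon,\qquad\text{and}\qquad|y-\lambda i|\le i^\varepsilon\sqrt{u_i}.$$
It joins the vertices $y/i$ and $y'/i$, and it is **present** if $y_i=y$. All our edges are present links. Presence does not refer to $\omega'$, so its probability is controlled by part 2 of Lemma 5.

*Step 2: counting chains.* A **chain** is a walk along at most four links with distinct times, ignoring their directions. Let $t$ be a power of 2 such that a specified link of the chain has its time in $[t,2t)$. By (4), all the times lie in $[t/2,4t]$. We write $A\lesssim B$ for $A\le C_\varepsilon t^{C\varepsilon}B$, with constants independent of $\tau$.

The **weight** of a fraction with denominator $q$ is the least power of 2 that is at least $4t/q$. There are $O(\log t)$ weights, so we may fix the weights of the vertices when counting chains. Two distinct vertices of a chain differ by $\lesssim1/t$, and by at least the reciprocal of the product of their denominators. Their weights thus satisfy
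$$ww'\lesssim t.\tag{5}$$

Consider the links joining a fixed fraction $a/q$ of weight $w$ to fractions of weight $w'$. Such a link has a time $gq$, and its other end is $(ga+\delta)/(gq)$ with $0<|\delta|\lesssim1$. The number $g'=\gcd(ga+\delta,gq)$ is of order $w'$, and $\gcd(g,g')$ divides $\delta$. Hence $e=g'/\gcd(g,g')$ is a divisor of $q$ with $e\gtrsim w'$.

There are $\lesssim1$ choices of $(\delta,e)$, and each fixes $g$ modulo $e$. So the times of these links lie in $\lesssim1$ arithmetic progressions with difference $\gtrsim tw'/w$, and each time carries $\lesssim1$ of the links. In particular, there are $\lesssim1+w/w'$ such links.

Now attach such a link to a chain that ends at $a/q$. Let $P$ be the product of the weights of the interior vertices of the extended chain. We claim that summing over the new link multiplies $\Gamma$ by
$$\lesssim t^{-1/2}\bigl(w/w'+\sqrt P\bigr).\tag{6}$$
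Indeed, inserting a time at distance $\xi$ from the nearest old time multiplies $\Gamma$ by at most $\sqrt{2/\xi}$. The times of two links at a common vertex have a ratio whose denominator is at most the weight of that vertex. The ratio of the new time to any old time thus has denominator at most $P$, and so $\xi\ge t/(2P)$. In a progression with difference $d$, the admissible terms nearest to the old times contribute $O(\sqrt{P/t})$. The others contribute $O\bigl(\sum_{l\le4t/d}(ld)^{-1/2}\bigr)=O(\sqrt t/d)$. This proves (6).

*Step 3: cycles of length at least three.* We list several types of cycle. Each type contains a chain, and we bound the expected number of present chains of that kind. We write $w_j$ for the weight of $v_j$ and put $h=t^{1/20}$.

Suppose first that the cycle has a link $v_0v_1$ with time exceeding $N-N^{1/20}$. There are $\lesssim t^{1/10}$ such links. Label the ends so that $w_1\le w_0$, which gives $w_1\lesssim\sqrt t$ by (5), and continue along the cycle to $v_2$ and $v_3$. If $w_2\ge t^{1/4}$, the factor (6) for attaching $v_2$ is $\lesssim t^{-1/4}$. Otherwise that factor is $\lesssim1$, and the factor for $v_3$ is $\lesssim t^{-1/8}$. The expected number is therefore $\lesssim t^{1/10-1/8}=t^{-1/40}$.

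Now suppose that there is no such link. Let $v_0$ have the least denominator on the cycle. Label the cycle $\dots,v_{-1},v_0,v_1,\dots$ so that $w_{-1}\ge w_1$. Then $w_0$ is the largest weight.

Consider a chain through $v_0$, and let $u=u_i$ for its last time $i$. Then $u\gtrsim t^{1/20}$, and $|v_0-\lambda|\lesssim\sqrt u/t$ by the definition of a link. Hence
$$u^{-1/2}\lesssim\min\bigl(t^{-1/40},\ 1/(t|v_0-\lambda|)\bigr).$$
Fractions of weight $w_0$ are at least $cw_0^2/t^2$ apart, so the sum of the right side over $v_0$ is
$$V\lesssim t^{-1/40}+t/w_0^2 .$$
For fixed $v_0$, the sum of $\Gamma$ over chains $v_0v_1v_2$ is $\lesssim(w_0/w_1)(w_1/\sqrt t)=w_0/\sqrt t$.

**(a)** Let $w_0\ge t^{41/80}$. By (5), $w_1,w_2\lesssim t/w_0$, so attaching $v_3$ gives a factor $\lesssim\sqrt t/w_0$. The expected number is $\lesssim V\lesssim t^{-1/40}$.

In the remaining cases $w_0<t^{41/80}$, so $V\lesssim t/w_0^2$. Attaching $v_{-1}$ to $v_0v_1v_2$ shows that the expected number of present chains $v_{-1}v_0v_1v_2$ is
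$$\lesssim\frac t{w_0^2}\cdot\frac{w_0}{\sqrt t}\cdot\frac{w_0/w_{-1}+\sqrt{w_0w_1}}{\sqrt t}=\frac1{w_{-1}}+\sqrt{\frac{w_1}{w_0}}.\tag{7}$$

**(b)** Let $w_{-1}>h$ and $w_1<\sqrt{w_0}$. Then (7) is $\lesssim h^{-1/4}=t^{-1/80}$.

**(c)** Let $w_{-1}>h$ and $w_1\ge\sqrt{w_0}$. Build the same chain in the order $v_0,v_{-1},v_1,v_2$. The expected number is
$$\lesssim\frac t{w_0^2}\cdot\frac{w_0}{w_{-1}}\cdot\sqrt{\frac{w_0}t}\cdot\sqrt{\frac{w_0w_1}t}=\frac{\sqrt{w_1}}{w_{-1}}\le t^{-1/40}.$$

**(d)** Let $w_{-1}\le h$, and let the cycle have length at least four. Then (7) is $\lesssim1$, and attaching $v_{-2}$ gives a factor $\lesssim h\sqrt{w_0/t}\le t^{-1/6}$.

Sum these bounds over the powers of two $t\ge\tau/2$. For small $\varepsilon$ and large $\tau$, the probability that any of these chains is present is below $1/8$. Assume from now on that none is present. Then every simple cycle either has length two, or is a triangle with two vertices of weight at most $h$.

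*Step 4: consecutive times.* Each edge, at time $i$ say, now shares a vertex with an edge at a time $j\ne i$ such that $j/i$ has denominator $\lesssim h$. In a triangle, use an end of weight at most $h$. In a cycle of length two, use $|y_i-y_i'|/i=|y_j-y_j'|/j$.

Suppose that $i,i+1,i+2\in\Delta$. Let $j_s=\rho_s(i+s)$, for $s=0,1,2$, be the corresponding times. By (4), the denominator of $\rho_s$ is at least 5 and divides $i+s$. So $1,\rho_0,\rho_1,\rho_2$ are distinct, and the times $i,j_0,j_1,j_2$ are $\gtrsim t/h^2$ apart. The ends of the four links at these times all lie within $\lesssim1/t$ of each other.

There are $\lesssim h^6$ choices of the $\rho_s$. Given these and the last of the four links, there are $\lesssim1$ choices of the other three. The sum of $u^{-1/2}$ over the last link is $\lesssim t$, since each time carries $\lesssim\sqrt u$ links. The expected number of such present configurations is thus
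$$\lesssim h^6\,t\,(h^2/t)^{3/2}=t^{-1/20}.$$
Outside a further event of probability $1/8$, therefore, $\Delta$ does not contain three consecutive times.

*Step 5: conclusion.* The runs in $\Delta$ now have length at most two, so $|y_i-y_i'|=1$ for all $i\in\Delta$. A cycle of length two would give $1/i=1/j$ with $i\ne j$. A triangle would give $1/i=1/j+1/l$, so that $\max(j,l)\ge2i$, contrary to (4). Hence $\Delta$ is empty, which is a contradiction. A path is therefore solitary with probability at least $\frac34-\frac18-\frac18=\frac12$. $\Box$

We can now count the levels. Put
$$c_0=\sum_{j\ge1}\frac{\log(j+1)}{j(j+1)}=1.2577\ldots$$

**Theorem.** *Fix $\kappa\in(0,\frac12]$ and $k>0$ with $k\ne1$. Let $N=m+n\to\infty$ with $\kappa\le n/N\le1-\kappa$.*

**1.** *If $k=b/a$ in lowest terms, then*
$$\log L_k=(c_0+o(1))\,\frac{am+bn}{\log N}.$$

**2.** *For the Savage test,*
$$\log L_S=\frac N{\log N}\bigl(2\log\log N+O(\log\log\log N)\bigr).$$

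**3.** *If $k$ is algebraic of degree $D\ge2$, then*
$$\log L_k\ge\Bigl(1-\frac1D-o(1)\Bigr)\log\binom Nn.$$

**4.** *If $k$ is transcendental, then for large $N$,*
$$N^{-C}\binom Nn\le L_k\le\frac C{(\log N)^{c}}\binom Nn,$$
*where $c$ and $C$ depend only on $\kappa$. The upper bound holds for every $k$.*

**5.** *The number of natural levels of the MPR test grows exponentially in $N$ if and only if $k$ is irrational.*

*Proof:* **1.** Put $T=am+bn$. The integers $ax_i+by_i$ increase strictly to $T$, so their product $a^N\Pi_k$ divides $T!$. Erdős, Graham, Ivić and Pomerance (1996) showed that $T!$ has $\exp((c_0+o(1))T/\log T)$ divisors. This gives the upper bound.

For the lower bound, fix $J$. Call a prime $p\in(T/(J+1),T]$ good if all its multiples up to $T$ are $10ab$-isolated in $Z(T)$. By Lemma 1, only $o(T/\log T)$ primes in this range are not good.

Apply Lemma 2 to the set of multiples of good primes, which has $o(N)$ elements. The exponent of a good prime $p$ in $a^N\Pi_k$ is the number of its multiples in $A$. These exponents can thus be chosen independently from $\{0,\dots,\lfloor T/p\rfloor\}$, and
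$$\log L_k\ge\sum_{p\text{ good}}\log(\lfloor T/p\rfloor+1)=\Bigl(\sum_{j\le J}\frac{\log(j+1)}{j(j+1)}+o(1)\Bigr)\frac T{\log T}.$$
Now let $J\to\infty$.

**2.** Put $K=N/\log N$ and $\ell=\log\log N$. Let $p$ range over the primes in $(K,N]$, and put $J_p=\lfloor N/p\rfloor$. Then
$$S=S'+\sum_p\frac{z_p}p,\qquad z_p=\sum_{j\le J_p}\frac{y_{jp}}j,$$
where $S'$ collects the terms with $i\notin Z(N)$. The values of $S'$ lie in $[0,N]$ and have a common denominator at most $N^{\pi(K)}$. So there are $e^{O(K)}$ of them.

Let $\Lambda_J=\operatorname{lcm}(1,\dots,J)$. If $p<p'$ are consecutive primes with $J_p=J_{p'}=J$, then $z_{p'}-z_p$ is a multiple of $1/\Lambda_J$ in $[0,J(p'-p)]$. It has at most $2J(p'-p)\Lambda_J$ possible values. For the first prime with a given $J\le\log N$, the number $z_p$ has at most $2N\Lambda_J$ values.

By concavity, $\sum\log(p'-p)\le K(\ell+O(1))$. Also $\sum_p\log(2J_p)=O(K)$. Finally, summing over prime powers $q^e$,
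$$\sum_p\log\Lambda_{J_p}\le\sum_{q^e\le\log N}\pi(N/q^e)\log q=K(\ell+O(1)).$$
Hence $\log L_S\le K(2\ell+O(1))$.

For the lower bound, put $W=(\log N)/\ell^6$ and $U=\lfloor\kappa W/2\rfloor$. Let $Z'$ consist of the $W$-isolated elements $jp$ of $Z(N)$ for which $j=1$ or $j$ is a prime up to $U$. At each $i=jp\in Z'$, prescribe $y_i=\lfloor\lambda i\rfloor+e_i$. Here $e_i$ is any integer with $0\le e_i<U$ if $j=1$, and $0\le e_i<j$ otherwise. At the other elements of $Z(N)$, and at $0$ and $N$, prescribe $y_i=\lfloor\lambda i\rfloor$. Since $U+1\le\kappa W$, each prescribed increment lies between zero and the elapsed time. So every choice of the $e_i$ is realized by a path.

Suppose that two choices $e$ and $e'$ give the same value of $S$. Then each $p$ divides the numerator of $\sum_j(e_{jp}-e'_{jp})/j$. This numerator has modulus at most $2U4^U<p$, so the sum vanishes. Each prime $j$ occurs in only one denominator, which forces $e_{jp}=e'_{jp}$. The term with $j=1$ then vanishes too. Thus different choices give different values of $S$.

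By Lemma 1, only $O(K/\ell)$ elements fail to be isolated, and omitting one lowers the logarithm of the count by at most $\ell$. Consequently,
$$\log L_S\ge(\pi(N)-\pi(K))\log U+\sum_{\substack{j\le U\\ j\text{ prime}}}(\pi(N/j)-\pi(K))\log j-O(K)=2K\log U-O(K).$$
Since $\log U=\ell-O(\log\ell)$, the assertion follows.

**3.** We use the notation of Lemma 3. Let $\gamma$ be a uniform path from $(0,0)$ to $(m-M,n-M)$, independent of $z$, with vertices $\gamma_0,\gamma_1,\dots$. Extend $z+\gamma$ to a path from $(0,0)$ to $(m,n)$ by initial and final pieces that depend only on $z$. Then $z$ and $\Pi_k$ determine $P=\prod_j\alpha(z+\gamma_j)$.

Given $z$, $\Pi_k$ and $\gamma_0,\dots,\gamma_i$, we try to guess the next step. Put $v=\gamma_i+(1,0)$. If $\alpha(z+v)$ has no large prime factor, we abstain. Otherwise we choose such a factor $\mathfrak p$ by a fixed rule, and guess east if $\mathfrak p$ divides $P$ and north if it does not. For each $\gamma$, we abstain with probability at most $1/D+o(1)$.

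A guess can be wrong only if the step is north and $\mathfrak p$ divides some $\alpha(z+\gamma_j)$. In that case $\mathfrak p$ divides $\alpha(v-\gamma_j)$. This number is nonzero, does not depend on $z$, and has at most $D$ large prime factors. By part 1 of Lemma 3, a wrong guess has probability $O(N/Q)=o(1)$, uniformly in $i$.

Write $H$ for entropy. Let $\eta_i$ be the entropy of the next step given the values of $\gamma_0,\dots,\gamma_i$, so that $\sum_i\mathbf E\eta_i=H(\gamma)$. The indicator of a wrong guess has entropy $o(1)$. Once it is revealed, the step is determined unless we abstained. The chain rule therefore gives
$$H(\gamma\mid z,\Pi_k)\le\sum_i\bigl(\mathbf E[\eta_i\mathbf 1_{\text{abstain at }i}]+o(1)\bigr)\le H(\gamma)/D+o(N).$$
Now $\log L_k\ge H(\Pi_k\mid z)=H(\gamma)-H(\gamma\mid z,\Pi_k)$. Since $H(\gamma)=\log\binom Nn-o(N)$ and $\log\binom Nn\ge cN$, the assertion follows.

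**4.** Combine (2) with Lemmas 4 and 6.

**5.** By part 1, $\log L_k=o(N)$ for rational $k$. By parts 3 and 4, $\log L_k\ge cN$ for irrational $k$ and large $N$. $\Box$

Table 1 compares the tests for equal sample sizes. Its first two rows come from the counts of Di Bucchianico and Loeb (1995). For large samples, the Savage test has more levels than the MPR test for any fixed rational $k$, and fewer than the MPR test for any fixed irrational $k$.

| Test | Logarithm of the number of natural levels |
|---|---|
| Smirnov | $\log(n+1)$ |
| Saturated dominance refinement | $2\log n+O(1)$ |
| MPR, $k=2$ | $(3c_0+o(1))\,n/\log n$ |
| MPR, $k=3/2$ | $(5c_0+o(1))\,n/\log n$ |
| Savage | $(4+o(1))\,n\log\log n/\log n$ |
| MPR, $k=\sqrt2$ | at least $(\log2-o(1))\,n$ |
| MPR, $k=\pi$ | $2n\log2+O(\log n)$ |

*Table 1: Growth of the number of natural levels for $m=n$.*

**Remark.** Two questions remain. We do not know whether the exponential rate of $L_k$ for an algebraic irrational $k$ is strictly smaller than that of $\binom Nn$. Nor do we know the true order of $L_*/\binom Nn$ between the bounds of part 4.

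## References

Bettin, S., Grenié, L., Molteni, G. and Sanna, C. (2025). A lower bound for the number of Egyptian fractions. arXiv:2509.10030.

Billingsley, P. (1968). *Convergence of Probability Measures.* Wiley.

Bleicher, M. N. and Erdős, P. (1975). The number of distinct subsums of $\sum_1^N1/i$. *Math. Comp.* 29, 29–42.

Cassels, J. W. S. (1961). Footnote to a note of Davenport and Heilbronn. *J. London Math. Soc.* 36, 177–184.

Di Bucchianico, A. and Loeb, D. E. (1995). Dominance refinements of the Smirnov two-sample test. arXiv:math/9502212.

Erdős, P., Graham, S. W., Ivić, A. and Pomerance, C. (1996). On the number of divisors of $n!$. In *Analytic Number Theory*, Vol. 1, Birkhäuser, 337–355.

Halberstam, H. and Richert, H.-E. (1974). *Sieve Methods.* Academic Press.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

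Lehmann, E. L. (1953). The power of rank tests. *Ann. Math. Statist.* 24, 23–43.

Narayana, T. V. (1979). *Lattice Path Combinatorics with Statistical Applications.* University of Toronto Press.

Savage, I. R. (1956). Contributions to the theory of rank order statistics: the two-sample case. *Ann. Math. Statist.* 27, 590–615.
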